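# Sharp Efficiency Bounds for Prediction-Optimal Subsampling in Softmax Regression with Many Gaussian Noise Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Zou and Wang derived subsampling probabilities that minimize the asymptotic mean squared prediction error of the inverse probability weighted estimator in softmax regression. This paper determines how much can be gained by changing both the probabilities and the estimator. We assume a correct model with $K+1$ categories, whose covariates consist of a fixed signal part and $m$ independent Gaussian noise coordinates. The competitors are all one-pass adaptive procedures that predict from the kept observations only. The sample sizes grow first, and then $m\to\infty$ and the sampling fraction $f\to0$ with $\ln(1/f)=o(m)$.

In this regime we find the exact leading constant of the local minimax prediction error, and attain it with explicit probabilities that do not depend on the model constraint. The weighted method exceeds this constant by a factor between $1$ and $K^2$, so it is optimal for two categories. A normal mixture with nearly balanced categories shows that $K^2$ is sharp for every $K$. If the signal covariates are log-concave, for example normal, the factor is bounded by an absolute constant for all $K$ and all coefficients.

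**Keywords:** Effective resistance, Log-concavity, Mean squared prediction error, Minimax lower bound, Softmax regression.

## 1. Introduction

Optimal subsampling usually fixes an estimator and then chooses the best sampling probabilities for it. For softmax regression, Yao, Zou and Wang [1] fixed the weighted maximum likelihood estimator (MLE) and minimized its mean squared prediction error (MSPE). Their reason was that this criterion is free of the constraint used to identify the model. The MSPE is defined for any predictor, so one can also ask how far their optimum is from the best that subsampling can achieve.

Optimal probabilities for weighted estimators were obtained in [2] for logistic regression and in [3] for softmax regression. Another line of work avoids the weights. It includes local case-control sampling [4], the bias-corrected estimator of [5], and local uncertainty sampling [6], which is designed to dominate uniform subsampling. For given probabilities, the sampled conditional likelihood is efficient within a class of estimators that contains the weighted one [7, 8]. When an observation must be selected before its response is seen, weighting can be substantially suboptimal [9], and minimax rates for imbalanced binary data are known up to logarithms [10]. To our knowledge, these works do not give the best constant over both response-dependent designs and estimators, or bound the distance of the method of [1] from it.

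Let $(x_i,Y_i)$, $i=1,\dots,N$, be independent copies of $(x,Y)$, where $x\in\mathbb R^d$, $Y\in\{0,\dots,K\}$, $K\ge1$, and

$$
\Pr(Y=k\mid x)=p_k(x,\beta)=\frac{\exp(x^\top\beta_k)}{\sum_{l=0}^K\exp(x^\top\beta_l)}. \tag{1}
$$

Write $p$ for the vector of true probabilities and $e_0,\dots,e_K$ for the coordinate vectors. Put $s=e_Y-p$ and $\phi=\operatorname{diag}(p)-pp^\top$.

By Theorems 3 and 4 and Remark 1 of [1], the optimal probabilities $\pi^{\mathrm P}$ are proportional to the full data version of

$$
c(x,Y)=\|\Omega^{1/2}M^+(s\otimes x)\|,\qquad M=\mathbb E(\phi\otimes xx^\top),\quad \Omega=\mathbb E(\phi^2\otimes xx^\top).
$$

For a subsample of size $n$, the population version of the minimized asymptotic mean of $n\cdot\mathrm{MSPE}$ is

$$
V^{\mathrm P}=\{\mathbb E\,c(x,Y)\}^2. \tag{2}
$$

We study covariates $x=(u^\top,z^\top)^\top$, where $u\in\mathbb R^r$ carries the signal and $z\sim\mathbb N(0,I_m)$ is independent of $(u,Y)$. Nonsingular multivariate normal covariates, with any coefficients and with or without an intercept, take this form after a linear transformation, with $m\ge d-K-2$. For large $m$ the norm of $z$ is nearly constant, so the setting isolates the gain from treating the response categories well.

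We fix the law of $(u,Y)$ and let $n\to\infty$ with $n/N\to f$. We then let $m\to\infty$ and $f\to0$ with $\ln(1/f)=o(m)$. In this regime we prove the following.

1. Among one-pass procedures that use only the kept observations, the local minimax value of $n\cdot\mathrm{MSPE}$ is asymptotic to $m(\sum_kb_k)^2$, where $b_k^2=\mathbb E(p_k^2\|e_k-p\|^2)$. A two-step algorithm attains it.
2. The ratio of $V^{\mathrm P}$ to this value tends to a limit $\Lambda\in[1,K^2]$. The supremum of $\Lambda$ over signal distributions and coefficients is exactly $K^2$.
3. If $u$ is log-concave, then $\Lambda$ is at most an absolute constant.

The results assume that (1) is correct and that the covariate distribution is unknown. They do not cover estimators that also receive sums over discarded observations, such as a full data gradient.

Section 2 gives the lower bound, and Section 3 compares it with $V^{\mathrm P}$. Section 4 presents the algorithm, and Section 5 gives examples. The assumptions and proofs are in the appendix.

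Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $^+$ is the Moore–Penrose inverse, and $\preceq$ is the Loewner order. The $k$-th row of a matrix $F$, viewed as a vector, is $F_k$. Double sums run over ordered pairs.

## 2. A Lower Bound for Sequential Subsampling

### 2.1. Procedures and Risk

A *sequential procedure* scans the data once and keeps observation $i$ with probability $a_i(x_i,Y_i)$. The function $a_i$ may depend on the observations kept earlier, their positions, and an independent random seed. The *record* consists of the seed, the kept observations and their positions. From the record the procedure computes a function $\hat p$ from $\mathbb R^d$ to the probability simplex, which need not have the form (1).

This class contains the methods of [4, 6]. It also contains Poisson subsampling with any probabilities computed from a pilot sample, followed by any estimator.

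Let $P_0$ be the law of $(x,Y)$, with $\beta_k=(\alpha_k^\top,0^\top)^\top$. For a $(K+1)\times m$ matrix $\delta$, define

$$
dP_\delta=\frac{\exp(\delta_Y^\top z)}{\mathbb E_0\exp(\delta_Y^\top z)}\,dP_0. \tag{3}
$$

This is the exponential tilt familiar from case-control studies [11]. Under $P_\delta$, model (1) holds with $\beta_k^\delta=(\alpha_k^\top,\delta_k^\top)^\top$. We require that at most $n$ observations are kept in expectation under each $P_\delta$.

Let $\mathrm{MSPE}_\delta=\int\|\hat p(x)-p(x,\beta^\delta)\|^2dP_\delta$. For a sequence of procedures with $n/N\to f\in(0,1)$, the local asymptotic risk is

$$
\mathcal R=\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \sup_{\|\delta\|\le L/\sqrt n}\mathbb E_\delta\min(n\,\mathrm{MSPE}_\delta,\,L).
$$

Write $\mathcal R^*(m,f)$ for its infimum over all such sequences.

### 2.2. The Bound

The following quantities depend only on the law of $(u,Y)$ under $P_0$:

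$$
\Phi=\mathbb E\phi,\qquad \Psi=\mathbb E\phi^2,\qquad b_k=\Psi_{kk}^{1/2},\qquad B=\sum_{k=0}^Kb_k .
$$

**Theorem 1.** *Under Assumption 1 in Appendix A, for every $m\ge1$ and $f\in(0,1)$,*

$$
\mathcal R^*(m,f)\ \ge\ \frac{m^2B^2}{\{\sqrt m+\sqrt{2\ln(e/f)}\}^2+1}.
$$

The right side is $\{1-o(1)\}mB^2$ when $m\to\infty$ and $\ln(1/f)=o(m)$.

No model constraint is imposed on $\delta$ in (3). Adding a common vector to all its rows leaves (1) unchanged, but it changes the covariate distribution. With this direction included, an observation from category $k$ is informative, to first order, about $\delta_k$ alone. The problem then reduces to dividing the budget among the categories.

## 3. Efficiency of the Prediction-Optimal Weighted Method

### 3.1. General Signal Covariates

Define

$$
A=\mathbb E\|\Psi^{1/2}\Phi^+s\|,\qquad \Lambda=(A/B)^2. \tag{4}
$$

**Theorem 2.** *Under Assumption 1,*

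$$
(m-1)A^2\le V^{\mathrm P}\le(\sqrt m\,A+\sqrt{Kr})^2,\qquad 1\le\Lambda\le K^2 .
$$

*For each $K\ge2$, the ratio $\Lambda$ can be arbitrarily close to $K^2$ with $r=2$, with $u$ a mixture of $K+2$ normal distributions, and with all category proportions arbitrarily close to $1/(K+1)$.*

Section 4 shows that $mB^2$ is attainable to leading order. Hence $\Lambda$ is exactly the factor by which the method of [1] can be improved in our regime.

**Remark 1.** The paper [1] samples with replacement and measures the error against the full data MLE. Neither difference matters as $f\to0$. The Poisson version of its method keeps an observation with probability $\min(1,fc/\mathbb Ec)$. The usual sandwich variance [7, Remark 3] then gives the constant $\mathbb E\max(fc^2,\,c\,\mathbb Ec)$ for the error against the true probabilities. This lies between $V^{\mathrm P}$ and $V^{\mathrm P}+fKd$, because $\mathbb Ec^2=\operatorname{tr}(\Omega M^+)\le Kd$.

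### 3.2. Log-Concave Signal Covariates

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) There is an absolute constant $C$ such that, if $u$ is log-concave (Assumption 2), then $\Lambda\le C$ for all $K$, $r$ and $\alpha_0,\dots,\alpha_K$.*

*(ii) For any law of $u$, if $\max_kp_k\le1-\theta$ almost surely for some $\theta>0$, then $\Lambda\le(2+6000/\theta)^2$.*

Part (i) allows arbitrarily rare categories and arbitrarily strong signals. Our proof gives a very large $C$, so the content of the result is its uniformity. Example 2 shows that $C\ge2$.

Both theorems have an electrical interpretation. The matrix $\Phi$ is the Laplacian of a network on the categories, with conductances $w_{kl}=\mathbb E(p_kp_l)$. Inject a vector-valued current of norm $b_k$ at each category $k$. Then $B$ is the total input, and $A$ is at most twice the total current on the edges. A large loss therefore requires current to travel along long paths. Lengths of electrical flows are studied in [12], but the bound needed here, Lemma 1, is of a different form.

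## 4. Practical Implementation

Let $q_k=b_k/B$. This is the Neyman allocation, which minimizes $\sum_kb_k^2/q_k$ over probability vectors and gives the value $B^2$. Algorithm 1 aims to give the kept responses the distribution $q$ at every value of $x$.

**Algorithm 1** (Two-step subsampling with a target response distribution)

(i) Keep the first $n_1$ observations and compute their MLE $\tilde\beta$ under any model constraint. Set

$$
\tilde b_k^2=\frac1{n_1}\sum_{i=1}^{n_1}p_k^2(x_i,\tilde\beta)\|e_k-p(x_i,\tilde\beta)\|^2,\qquad \tilde q_k=\frac{\tilde b_k}{\sum_l\tilde b_l}.
$$

(ii) Scan the remaining data, and keep an observation $(x,k)$ with probability

$$
\tilde a(x,k)=\frac{\tilde q_k\exp(-x^\top\tilde\beta_k)}{\sum_l\tilde q_l\exp(-x^\top\tilde\beta_l)}. \tag{5}
$$

Stop when $n-n_1$ further observations have been kept or the data end.

(iii) Let $\hat\gamma$ maximize, under the same constraint, the unweighted sum

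$$
\sum\Big[x^\top\gamma_Y-\ln\sum_l\tilde q_l\exp(x^\top\gamma_l)\Big]
$$

over the second subsample. Predict with $\hat\beta=\tilde\beta+\hat\gamma$.

A maximizer that does not exist or is not unique is replaced by zero. Define

$$
h(u)=\Big(\sum_kq_k/p_k\Big)^{-1},\qquad \bar h=\mathbb Eh>0,\qquad \Sigma_h=\mathbb E(huu^\top)/\bar h .
$$

**Theorem 4.** *Under Assumption 1, suppose that $n_1\to\infty$, $n_1/n\to0$ and $0<f<\bar h$. Then Algorithm 1 has risk*

$$
\mathcal R=mB^2+\sum_kq_k^{-1}\,\mathbb E\big(\|\phi e_k\|^2\,u^\top\Sigma_h^{-1}u\big),
$$

*and the second term does not depend on $m$ or $f$. Consequently, if the law of $(u,Y)$ is fixed, $m\to\infty$, $f\to0$ and $\ln(1/f)=o(m)$, then*

$$
\frac{\mathcal R^*(m,f)}{mB^2}\to1,\qquad \frac{V^{\mathrm P}}{\mathcal R^*(m,f)}\to\Lambda .
$$

**Remark 2.** The probabilities (5) do not depend on the model constraint, and they do not use the decomposition of $x$ into $u$ and $z$. Given the pilot, they cost $O(NKd)$ and need no matrix inversion. For $K=1$ we have $q=(1/2,1/2)$, and Algorithm 1 is local case-control sampling [4]. The extension with equal $q_k$ is mentioned in [6], and step (iii) is the conditional likelihood of [6, 7]. What is new is the choice of $q$ and its optimality. The number $\bar h$ can be very small, in which case Theorem 4 needs a very small sampling fraction.

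## 5. Examples

The results in this section are exact limits rather than simulations.

**Example 1 (the factor $K^2$).** The quantities $A$ and $B$ are functions of the law of $p$, and their definitions extend to laws on the closed simplex. They are weakly continuous wherever $\Phi$ has rank $K$.

Let $K\ge2$ and $\eta=\varepsilon^{3/2}$. Let $\mu_\varepsilon$ put mass $\eta$ on $(e_0+e_K)/2$, and mass $(1-\eta)/(K+1)$ on each of

$$
(1-\varepsilon)e_k+\varepsilon e_{k+1}\quad(0\le k<K),\qquad e_K .
$$

If $p=(1-t)e_k+te_l$ and $g=e_k-e_l$, then for any matrix $H$,

$$
\phi=t(1-t)gg^\top,\qquad \phi^2=2t^2(1-t)^2gg^\top,\qquad \mathbb E(\|Hs\|\mid p)=2t(1-t)\|Hg\|. \tag{6}
$$

Put $w=\varepsilon(1-\varepsilon)(1-\eta)/(K+1)$ and $g_*=e_0-e_K$. Let $L$ be the Laplacian of the unweighted path $0,1,\dots,K$. As $\varepsilon\to0$ we have $\varepsilon^2\ll\eta\ll w$, so $\Phi/w\to L$ and $8\Psi/\eta\to g_*g_*^\top$. Consecutive entries of $L^+g_*$ differ by one. Therefore

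$$
\sqrt{8/\eta}\,B\to2,\qquad \sqrt{8/\eta}\,A\to2\sum_{k<K}|g_*^\top L^+(e_k-e_{k+1})|=2K .
$$

Thus $\Lambda\to K^2$, and each category proportion tends to $1/(K+1)$.

To realize these laws, let $\alpha_0,\dots,\alpha_K$ be the consecutive vertices of a regular polygon on the unit circle. For adjacent vertices $k,l$, take $u=T(\alpha_k+\alpha_l)+t(\alpha_k-\alpha_l)$. The log odds of $k$ against $l$ equal $t\|\alpha_k-\alpha_l\|^2$, and all other probabilities vanish as $T\to\infty$. So every atom of $\mu_\varepsilon$ is a limit of attainable vectors $p$. Adding a small normal perturbation to $u$ gives the mixtures in Theorem 2.

The loss in this example remains if one keeps $\pi^{\mathrm P}$ and switches to the conditional likelihood estimator. As $f\to0$ and then $m\to\infty$, the variance formula for that estimator [6, Theorem 4.1] gives the leading constant $m\operatorname{tr}(\Psi G^+)$, where

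$$
G=\frac1A\,\mathbb E\Big\{\operatorname{diag}(\nu)-\frac{\nu\nu^\top}{\sum_k\nu_k}\Big\},\qquad \nu_k=p_k\|\Psi^{1/2}\Phi^+(e_k-p)\| .
$$

The integrand is taken to be zero at $\nu=0$. At each two-category atom, the two nonzero entries of $\nu$ are equal. Each of the $K$ path atoms contributes a fraction of $A$ tending to $1/K$. Hence $G\to L/(4K)$ and $\operatorname{tr}(\Psi G^+)/B^2\to K^2$.

**Example 2 (normal covariates).** Let $u\sim\mathbb N(0,I_{K+1})$ and $\alpha_k=te_k$. By symmetry, $\Phi$ and $\Psi$ are multiples of the centering matrix, so

$$
\Lambda=\frac K{K+1}\Big(\frac{\mathbb E\|s\|}{\mathbb E\|s\|^2}\Big)^2 .
$$

As $t\to\infty$, the quantity $\mathbb E\|s\|^2=\sum_{k\ne l}\mathbb E(p_kp_l)$ is of order $1/t$. Comparing $\|e_k-p\|$ with $\sqrt2(1-p_k)$ gives

$$
0\le\sqrt2\,\mathbb E\|s\|^2-\mathbb E\|s\|\le\sum_{j,k,l\ \mathrm{distinct}}\mathbb E\min(p_j,p_k,p_l)=O(t^{-2}).
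$$

Hence $\Lambda\to2K/(K+1)$. The weighted method can thus be strictly improved for some normal designs as soon as there are three categories.

**Example 3 (the role of the prediction criterion).** A-optimality under the summation constraint corresponds to replacing $\Psi$ by the centering matrix in the definitions of $A$ and $B$. Theorem 3(i) then fails.

Take $v\sim\mathbb N(0,1)$ and logits $t(kv-\tau_1-\dots-\tau_k)$, where $\tau_1<\dots<\tau_K$. As $t\to\infty$, only adjacent categories overlap, and $t\Phi$ tends to the Laplacian of a weighted path. By (6),

$$
A\to2\sum_{j=1}^K\Big\{\frac{j(K+1-j)}{K+1}\Big\}^{1/2},\qquad B=\sqrt{K(K+1)}.
$$

The limit of $(A/B)^2$ grows like $\pi^2K/16$.

## Appendix A. Assumptions and Theoretical Proofs

### Assumptions

**Assumption 1.** Under $P_0$, $x=(u^\top,z^\top)^\top$, where $u\in\mathbb R^r$ and $\mathbb E(uu^\top)$ is finite and nonsingular. Given $u$, the response follows a softmax model with coefficients $\alpha_0,\dots,\alpha_K$. The vector $z\sim\mathbb N(0,I_m)$ is independent of $(u,Y)$.

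**Assumption 2.** The vector $u$ has a log-concave density on the affine hull of its support.

Both assumptions allow an intercept. Assumption 2 is used only in Theorem 3(i).

All $p_k$ lie in $(0,1)$, so $b_k>0$ and the kernel of $\Phi$ is spanned by the vector of ones $\mathbf 1$. Also $\Psi\mathbf 1=0$, and $\Psi\preceq\Phi$ because $0\preceq\phi\preceq I$.

### Proof of Theorem 1

*Proof.* We use the van Trees argument [13]. As in [14], it is combined with a bound on the total Fisher information that survives the data reduction.

Fix $t\ge1$ and put $D=(K+1)m$. Let $\Theta_n$ be the cube of matrices $\delta$ with entries in $[-t/\sqrt n,t/\sqrt n]$. Let $\lambda$ be the prior with independent entries, each with density proportional to $\cos^2\{\pi\sqrt n\,\delta_{kj}/(2t)\}$. Each entry has prior Fisher information $\pi^2n/t^2$. Expectations without a subscript in this proof include the prior.

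*Step 1: estimating $\delta$.* Let $\hat\delta\in\Theta_n$ be a function of the record. Let $V$ be the matrix with unit columns $v_k=\Psi^{1/2}e_k/b_k$. The score of one observation, multiplied on the left by $V$, is

$$
S=v_Yz^\top-\mathbb E_\delta(v_Yz^\top).
$$

Let $S_i$ be its value at observation $i$, and let $S_0=V\nabla\ln\lambda(\delta)$. Since $\lambda$ vanishes on the boundary of $\Theta_n$, integration by parts in each entry of $\delta$ gives

$$
\mathbb E\Big\langle\Psi^{1/2}(\hat\delta-\delta),\ S_0+\sum_{i=1}^NS_i\Big\rangle=m\operatorname{tr}(\Psi^{1/2}V)=mB. \tag{A.1}
$$

Let $I_i$ indicate that observation $i$ is kept. Put $\bar a_i=\int a_i\,dP_\delta$ and $T_i=\int a_iS\,dP_\delta$. Given $\delta$ and the record, a discarded observation has law $(1-a_i)\,dP_\delta/(1-\bar a_i)$. So in (A.1) we may replace $S_i$ by its conditional expectation

$$
\bar S_i=I_iS_i-(1-I_i)\frac{T_i}{1-\bar a_i}.
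$$

The last term is zero if $\bar a_i=1$. Given $\delta$, the $\bar S_i$ are martingale differences. Therefore

$$
\mathbb E\Big\|S_0+\sum_i\bar S_i\Big\|^2=\frac{\pi^2Dn}{t^2}+\mathbb E\sum_iI_i\|S_i\|^2+\mathbb E\sum_i\frac{\|T_i\|^2}{1-\bar a_i}. \tag{A.2}
$$

Under $P_\delta$, the vector $\zeta=z-\delta_Y$ is standard normal and independent of $Y$. For any matrix $G$ with $\|G\|=1$,

$$
\langle G,T_i\rangle^2=\operatorname{Cov}_\delta(a_i,\,v_Y^\top Gz)^2\le\bar a_i(1-\bar a_i)(1+\|\delta\|^2).
$$

Since $\mathbb E\sum_i\bar a_i\le n$, the last term of (A.2) is at most $n\{1+o(1)\}$.

For the middle term, take $0<\tau<1/2$ and $\ell=\ln(N/n)-\frac m2\ln(1-2\tau)\ge0$. We have

$$
\tau I_i\|\zeta_i\|^2\le \ell I_i+\exp(\tau\|\zeta_i\|^2-\ell).
$$

The exponential has mean $n/N$. Summing over $i$ gives

$$
\mathbb E\sum_iI_i\|\zeta_i\|^2\le\frac{n(\ell+1)}\tau\le n\Big\{\frac{\ln(eN/n)}\tau+\frac m{1-2\tau}\Big\}.
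$$

The minimum over $\tau$ is $n\{\sqrt m+\sqrt{2\ln(eN/n)}\}^2$. Also $\|S_i\|\le\|\zeta_i\|+2\|\delta\|$.

Let $H$ be the denominator in Theorem 1. The Cauchy–Schwarz inequality in (A.1) now yields

$$
n\,\mathbb E\|\Psi^{1/2}(\hat\delta-\delta)\|^2\ge\frac{m^2B^2}{H+\pi^2D/t^2+o(1)}. \tag{A.3}
$$

*Step 2: arbitrary predictors.* Fix $R>0$, and use the Hilbert seminorm $\|g\|_*^2=\mathbb E_0\{\|g(x)\|^21(\|z\|\le R)\}$. Then

$$
\|\phi\,\delta z\|_*^2=\kappa_R\|\Psi^{1/2}\delta\|^2,\qquad \kappa_R=\mathbb E_0\{z_1^21(\|z\|\le R)\}.
$$

Uniformly over $u$, $\|z\|\le R$ and $\delta\in\Theta_n$, we have $dP_\delta/dP_0\to1$ and $p(x,\beta^\delta)=p+\phi\,\delta z+O(1/n)$. The second statement holds because the softmax function has bounded second derivatives.

Project $\hat p$ onto the compact convex set $\{p+\phi\,\delta z:\delta\in\Theta_n\}$. Let $\hat\delta\in\Theta_n$ be the matrix of smallest norm that represents the projection. Projection does not increase the distance to a point of the set, so

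$$
\sqrt{\kappa_Rn}\,\|\Psi^{1/2}(\hat\delta-\delta)\|\le\{1+o(1)\}\sqrt{n\,\mathrm{MSPE}_\delta}+o(1).
$$

The left side is at most $2t\sqrt D$. For $L\ge4t^2D$, its square is therefore at most $\min(n\,\mathrm{MSPE}_\delta,L)+o(1)$. For such $L$ we also have $\Theta_n\subset\{\|\delta\|\le L/\sqrt n\}$. By (A.3),

$$
\mathcal R\ge\frac{\kappa_Rm^2B^2}{H+\pi^2D/t^2}.
$$

Let $R\to\infty$ and $t\to\infty$. □

### Proof of Theorem 2

*Proof.* After reordering coordinates, $M=M_u\oplus(\Phi\otimes I_m)$ and $\Omega=\Omega_u\oplus(\Psi\otimes I_m)$, where $M_u$ and $\Omega_u$ are defined with $u$ in place of $x$. Hence

$$
c^2=\|\Omega_u^{1/2}M_u^+(s\otimes u)\|^2+\|\Psi^{1/2}\Phi^+s\|^2\|z\|^2 .
$$

The first term has mean $\operatorname{tr}(\Omega_uM_u^+)\le Kr$. Together with $\sqrt{m-1}\le\mathbb E\|z\|\le\sqrt m$, this gives the bounds on $V^{\mathrm P}$.

Let $F=\Phi^+\Psi^{1/2}$ and $w_{kl}=\mathbb E(p_kp_l)$. Then $\Phi F=\Psi^{1/2}$. Using $\Psi\preceq\Phi$, we obtain

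$$
\Big\|\sum_lw_{kl}(F_k-F_l)\Big\|=\|(\Phi F)_k\|=b_k,\qquad F^\top\Phi F\preceq I. \tag{A.4}
$$

Moreover,

$$
A=\sum_k\mathbb E\Big\|\sum_lp_kp_l(F_k-F_l)\Big\|.
$$

Jensen's inequality and the triangle inequality give

$$
B\le A\le J:=\sum_{k,l}w_{kl}\|F_k-F_l\|. \tag{A.5}
$$

Fix $k\ne l$ and let $g=\Phi^+(e_k-e_l)$. By the maximum principle, $g_l\le g_j\le g_k$ for every $j$. The difference $R_{kl}=g_k-g_l$ is the effective resistance between $k$ and $l$. Since $\Psi^{1/2}\mathbf 1=0$,

$$
\|F_k-F_l\|=\Big\|\sum_j\Big(g_j-\frac{g_k+g_l}2\Big)\Psi^{1/2}e_j\Big\|\le\frac{R_{kl}B}2 .
$$

Foster's identity [15] states that $\sum_{k\ne l}w_{kl}R_{kl}=2\operatorname{tr}(\Phi^+\Phi)=2K$. Thus $J\le KB$, and so $1\le\Lambda\le K^2$. Example 1 proves the last assertion. □

### Proof of Theorem 3

We first prove an inequality for networks, which gives (ii). We then use log-concavity to handle the regions where one category dominates.

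For a symmetric matrix $W$ with nonnegative entries, write

$$
L_W=\operatorname{diag}(W\mathbf 1)-W,\qquad J_W(F)=\sum_{k,l}W_{kl}\|F_k-F_l\|.
$$

**Lemma 1.** *Let $W$ be positive semidefinite with nonnegative entries. Every matrix $F$ with $F^\top L_WF\preceq I$ satisfies*

$$
J_W(F)\le2\sum_k\|(L_WF)_k\|+6000\sum_kW_{kk}^{1/2}.
$$

*Proof.* Delete the indices with zero rows. Put

$$
\rho=W\mathbf 1,\quad D=\operatorname{diag}(\rho),\quad P=D^{-1}W,\quad g_k=W_{kk}^{1/2}/\rho_k,\quad H=\sum_kW_{kk}^{1/2}.
$$

From $0\preceq W\preceq D$ we get $WD^{-1}W\preceq W$. Hence

$$
W_{kl}\le\rho_k\rho_lg_kg_l,\qquad \sum_lW_{kl}^2/\rho_l\le W_{kk}. \tag{A.6}
$$

*Step 1: a local average of $F$.* Let $\lambda_k=g_k+2(Pg)_k$, so that $\sum_k\rho_k\lambda_k=3H$. Let row $k$ of $\tilde P$ be row $k$ of $P$ conditioned on $\{l:g_l\le\lambda_k\}$. By Markov's inequality this set has probability at least $1/2$, so $\tilde P\le2P$ entrywise.

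Put $G=\tilde PF$ and $E=F-G$. For a unit vector $v$, Jensen's inequality gives

$$
\sum_k\rho_k(E_k^\top v)^2\le2\sum_{k,l}W_{kl}\{(F_k-F_l)^\top v\}^2\le4.
$$

Since $L_W\preceq D$, it follows that

$$
E^\top DE\preceq4I,\qquad G^\top L_WG\preceq9I. \tag{A.7}
$$

*Step 2: a bound at each truncation level.* For $\lambda>0$, let $\nu=\sum_k\rho_k\min(\lambda_k,\lambda)^2$. We claim that

$$
\sum_{k,l}W_{kl}\min(\|G_k-G_l\|,\lambda)^2\le642\,\nu. \tag{A.8}
$$

Let $S=\{k:g_k\le\lambda\}$ and $T=\{k:\lambda_k\le\lambda\}\subset S$. Pairs outside $T\times T$ contribute at most $2\lambda^2\sum_{k\notin T}\rho_k\le2\nu$. We may therefore assume that $T$ is nonempty.

Let $W'$ agree with $W$ on $(T\times S)\cup(S\times T)$ and vanish elsewhere. Let $\rho'=W'\mathbf 1$. For the rest of this step, use only indices with $\rho'_l>0$, and put $D'=\operatorname{diag}(\rho')$. For $k\in T$ we have $\rho'_k\ge\rho_k/2$, and row $k$ of $\tilde P$ is supported on these indices. Define

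$$
\sigma=\sum_{l\in S}\sum_{k\in T}\frac{W_{kl}^2}{\rho_k\rho'_l}.
$$

For $l\in T$, the inner sum is at most $2\rho_lg_l^2$, by the second part of (A.6). For $l\in S\setminus T$, it is at most $\rho_l\lambda^2$, by the first part of (A.6) and $\sum_{k\in T}W_{kl}=\rho'_l$. Thus $\sigma\le2\nu$.

The matrix $Q=D'^{-1/2}W'D'^{-1/2}$ satisfies $Q\preceq I$ and $\|Q\|^2\le4\sigma\le8\nu$. Let $\Pi$ be its spectral projection for eigenvalues above $1/2$. Then $\operatorname{rank}\Pi\le32\nu$ and $I-\Pi\preceq2(I-Q)$.

Split $F=F'+F''$, where $F'=D'^{-1/2}\Pi D'^{1/2}F$. Then

$$
\operatorname{rank}F'\le32\nu,\qquad F''^\top D'F''\preceq2F^\top L_{W'}F\preceq2I .
$$

Consequently,

$$
\sum_{k\in T}\rho_k\|(\tilde PF'')_k\|^2\le2\sum_{k\in T}\rho_k\sum_l\frac{\tilde P_{kl}^2}{\rho'_l}\le8\sigma\le16\nu .
$$

Let $Z$ have rows $W_{kl}^{1/2}(G_k-G_l)$ for $(k,l)\in T\times T$. The last two displays show that $Z$ is within squared Frobenius distance $64\nu$ of a matrix of rank at most $32\nu$. By (A.7), every squared singular value of $Z$ is at most $18$. The Eckart–Young theorem gives $\|Z\|^2\le18\cdot32\nu+64\nu=640\nu$. This proves (A.8).

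*Step 3: returning to $F$.* Integrate (A.8) against $\lambda^{-2}d\lambda$, as in real interpolation. Since $\int_0^\infty\min(a,\lambda)^2\lambda^{-2}d\lambda=2a$,

$$
J_W(G)\le642\sum_k\rho_k\lambda_k=1926H.
$$

Next use the identity $DE=L_WF+WE-L_WG$. By (A.6) and (A.7), $\|(WE)_k\|\le2W_{kk}^{1/2}$. Therefore

$$
\sum_k\rho_k\|E_k\|\le\sum_k\|(L_WF)_k\|+2H+J_W(G).
$$

Finally, $J_W(F)\le J_W(G)+2\sum_k\rho_k\|E_k\|$, and $3\cdot1926+4<6000$. □

For the rest of the proof of Theorem 3, set $\varepsilon=1/30$.

**Lemma 2.** *There is an absolute constant $\theta\in(0,1/2)$ with the following property. Under Assumptions 1 and 2, for all categories $j,k$, possibly equal, at least one of the following holds:*

$$
\text{(a)}\ \ \mathbb E\{p_k1(p_j>1-\theta)\}\le\varepsilon w_{kj},\qquad\quad \text{(b)}\ \ \sum_{l\ne j}w_{kl}\le\varepsilon w_{kj}.
$$

*Proof.* Choose $T$ so large that $a=T^{-1}\ln(4/\varepsilon)<1$ and

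$$
\frac1{1-a}-\frac{1-e^{-(1+a)T}}{1+a}\le\frac\varepsilon4 .
$$

Set $\theta=(1+e^T)^{-1}$.

The function $\ell(u)=\ln\{p_j/(1-p_j)\}$ is concave, and $\ln(p_k/p_j)$ is affine. Let $\mu$ have density $p_k/p_j$ with respect to the law of $u$, and put $H(t)=\mu(\ell\ge t)$. This function is finite and nonincreasing, and $H(0)\le4w_{kj}$. It is log-concave by Prékopa's theorem [16], which states that a marginal of a log-concave function is log-concave.

If $H(T)\le\varepsilon H(0)/4$, then (a) holds, because its left side is at most $H(T)$.

Otherwise, concavity of $\ln H$ gives $H(t)\ge H(0)e^{-at}$ for $0\le t\le T$, and $H(-t)\le H(0)e^{at}$ for $t\ge0$. Since $p_j(1-p_j)\le e^{-|\ell|}$,

$$
\sum_{l\ne j}w_{kl}=\int p_j(1-p_j)\,d\mu\le\int_0^\infty e^{-t}\{H(-t)-H(t)\}\,dt\le\frac\varepsilon4H(0)\le\varepsilon w_{kj}.
$$

This is (b). □

*Proof of Theorem 3.* We use $F$ and $J$ from (A.4) and (A.5), and the inequality $b_k^2\ge\mathbb E\{p_k^2(1-p_k)^2\}$.

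For (ii), this inequality gives $w_{kk}^{1/2}\le b_k/\theta$. Lemma 1 with $W=\mathbb E(pp^\top)$ then yields $J\le(2+6000/\theta)B$.

For (i), take $\theta$ from Lemma 2.

*Step 1: grouping the categories.* Say that $k$ is *attached* to $j$ if (b) holds. A category is attached to at most one category. Call it a *center* if it is attached to itself, and a *leaf* if it is attached to a center other than itself. Let $k^*$ be that center if $k$ is a leaf, and let $k^*=k$ otherwise. No center is a leaf, so $(k^*)^*=k^*$.

Call a pair $(k,l)$ *ordinary* unless it consists of a leaf and its center. Every pair with $k^*\ne l^*$ is ordinary. By (b), any numbers $t_k\ge0$ that vanish outside the leaves satisfy

$$
\sum_{\text{ordinary}}w_{kl}(t_k+t_l)\le2\varepsilon\sum_{\text{leaves}}w_{kk^*}t_k. \tag{A.9}
$$

Define

$$
d_{kl}=\|F_{k^*}-F_{l^*}\|,\qquad \bar J=\sum_{k,l}w_{kl}d_{kl},\qquad Q=\sum_{\text{leaves}}w_{kk^*}\|F_k-F_{k^*}\| .
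$$

Let $J'$ be the contribution of the ordinary pairs to $J$, so that $J=J'+2Q$. By (A.9), $J'\le\bar J+2\varepsilon Q$. Applying (A.4) at each leaf gives $Q\le B+J'$. Hence

$$
Q\le2(B+\bar J),\qquad J\le6B+7\bar J. \tag{A.10}
$$

It remains to bound $\bar J$.

*Step 2: removing the regions dominated by centers.* Let $U$ be the event that $p_j\le1-\theta$ for every center $j$. For a center $j$ and any $k$, either $d_{kj}=0$ or alternative (a) holds. Using $d_{kl}\le d_{kj}+d_{lj}$, we get

$$
\sum_{k,l}\mathbb E(p_kp_l1_{U^c})\,d_{kl}\le2\sum_{j\ \text{center}}\sum_k\mathbb E\{p_k1(p_j>1-\theta)\}\,d_{kj}\le2\varepsilon\bar J. \tag{A.11}
$$

If $k$ is a center, then $\mathbb E(p_k^21_U)\le b_k^2/\theta^2$. If it is not, then (a) holds with $j=k$, and so $w_{kk}\le\varepsilon w_{kk}+b_k^2/\theta^2$. In both cases $\mathbb E(p_k^21_U)\le2b_k^2/\theta^2$.

Now merge each leaf with its center. For each $j$ with $j^*=j$, put $\bar p_j=\sum_{k^*=j}p_k$ and $\bar F_j=F_j$. Let $\bar W=\mathbb E(\bar p\bar p^\top1_U)$, which is positive semidefinite with nonnegative entries. Minkowski's inequality and (A.11) give

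$$
\sum_j\bar W_{jj}^{1/2}\le\frac{\sqrt2B}\theta,\qquad J_{\bar W}(\bar F)\ge(1-2\varepsilon)\bar J. \tag{A.12}
$$

*Step 3: applying Lemma 1.* For a unit vector $v$, put $g=Fv$. By (A.9) with $t_k=(g_k-g_{k^*})^2$,

$$
\sum_{k,l}w_{kl}(g_{k^*}-g_{l^*})^2\le3\sum_{\text{ordinary}}w_{kl}(g_k-g_l)^2+6\varepsilon\sum_{\text{leaves}}w_{kk^*}t_k\le3\sum_{k,l}w_{kl}(g_k-g_l)^2 .
$$

Thus $\bar F^\top L_{\bar W}\bar F\preceq3I$.

Next compare the two sums

$$
(L_{\bar W}\bar F)_j=\sum_{k^*=j,\ l^*\ne j}\mathbb E(p_kp_l1_U)(F_{k^*}-F_{l^*}),
$$

$$
\sum_{k^*=j}(\Phi F)_k=\sum_{k^*=j,\ l^*\ne j}w_{kl}(F_k-F_l).
$$

By (A.4), (A.9) and (A.11),

$$
\sum_j\|(L_{\bar W}\bar F)_j\|\le B+2\varepsilon Q+2\varepsilon\bar J.
$$

Apply Lemma 1 to $\bar W$ and $\bar F/\sqrt3$, and use (A.12). With $C_1=2+6000\sqrt6/\theta$, this gives

$$
\bar J\le C_1B+4\varepsilon Q+6\varepsilon\bar J\le(C_1+1)B+14\varepsilon\bar J .
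$$

Since $14\varepsilon<1/2$, we have $\bar J\le2(C_1+1)B$. By (A.5) and (A.10), $A\le(14C_1+20)B$. □

### Proof of Theorem 4

*Proof.* The predictions do not depend on the constraint, so we write all coefficients under the baseline constraint. Take any sequence $\delta_n=O(n^{-1/2})$.

Since $n_1\|\delta_n\|^2\to0$, the laws of the pilot sample under $P_{\delta_n}$ and $P_0$ differ by $o(1)$ in total variation. Under $P_0$ the pilot MLE is consistent, by concavity and the law of large numbers. The summands in $\tilde b_k^2$ are Lipschitz in $\tilde\beta$, with a constant proportional to $\|x_i\|$. Thus $(\tilde\beta,\tilde q)\to(\beta^0,q)$ in probability. By conditioning on the pilot, it suffices to treat deterministic sequences with this limit.

The limit $a$ of (5) satisfies $a(x,k)p_k=q_kh(u)$. The acceptance rate therefore tends to $\bar h>f$, and the quota is filled with probability tending to one. Extend the data to an infinite sequence. Outside an event of vanishing probability, the second subsample is then $n-n_1$ independent draws from the law $Q_n\propto\tilde a\,dP_{\delta_n}$.

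Under $Q_n$, the model in step (iii) is correct, with parameter $\gamma_n=\beta^{\delta_n}-\tilde\beta\to0$. For large $n$, the densities $dQ_n/dP_0$ are bounded by a constant times $e^{\|z\|}$, and they converge pointwise. Under the limiting law, $Y$ has distribution $q$ and is independent of $x$, and $\mathbb E(xx^\top)=\Sigma:=\Sigma_h\oplus I_m$.

Since $\mathbb E_0(\|x\|^2e^{\|z\|})<\infty$, dominated convergence gives the Lindeberg condition for the score. It also gives convergence in probability of the averaged negative Hessian, uniformly on $O(n^{-1/2})$ neighborhoods of $\gamma_n$, to

$$
\mathcal I=\{\operatorname{diag}(q^\circ)-q^\circ q^{\circ\top}\}\otimes\Sigma,\qquad q^\circ=(q_1,\dots,q_K)^\top .
$$

The convexity argument of [17] states the following. If random convex functions equal $v^\top\mathcal Iv/2-U_n^\top v+o_P(1)$ at each $v$, with $\mathcal I$ positive definite and $U_n$ tight, then their minimizers equal $\mathcal I^{-1}U_n+o_P(1)$. It follows that $\sqrt n(\hat\beta-\beta^{\delta_n})$ converges in distribution to $\mathbb N(0,\mathcal I^{-1})$.

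The inverse of the first factor of $\mathcal I$ is $\operatorname{diag}(q^\circ)^{-1}+\mathbf 1\mathbf 1^\top/q_0$. So the limit is the law of $(\xi_k-\xi_0)_{k\ge1}$, where the $\xi_k\sim\mathbb N(0,\Sigma^{-1}/q_k)$ are independent. Since $\phi\mathbf 1=0$, a first-order expansion and dominated convergence show that $n\,\mathrm{MSPE}_{\delta_n}$ converges in distribution to

$$
\int\Big\|\sum_k(x^\top\xi_k)\,\phi e_k\Big\|^2dP_0 .
$$

This variable has mean

$$
\sum_kq_k^{-1}\mathbb E_0\big(\|\phi e_k\|^2x^\top\Sigma^{-1}x\big)=m\sum_k\frac{b_k^2}{q_k}+\sum_kq_k^{-1}\mathbb E_0\big(\|\phi e_k\|^2u^\top\Sigma_h^{-1}u\big),
$$

and $\sum_kb_k^2/q_k=B^2$. The limit law is the same for every sequence $\delta_n$, so this mean equals $\mathcal R$. The two limits in the theorem now follow from Theorems 1 and 2. □
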